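\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,microtype}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{How Much Must Individuals Know When No One Knows the Economy?\\
Universal Coverings and the Precision of Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

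\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract.}
How many coalitions must individuals know for every unopposed allocation to be nearly competitive, if the coalitions are fixed before the economy is known? We consider all exchange economies with $n$ agents, a fixed number $\ell\ge2$ of goods, endowments in the unit cube, and monotone preferences, which need not be convex or continuous. Distance from competition is measured by Anderson's per-capita competitive gap. For small $\eps$ and any $n\ge\eps^{-2}$, guaranteeing a gap of at most $\eps$ in all these economies takes on the order of $\eps^{-(\ell-1)}$ coalitions per agent, up to a factor $\log(1/\eps)$. No coalition needs more than $\eps^{-2}$ members, and each agent may draw hers at random. A smaller cap $m$ on coalition size multiplies both bounds by $\exp(\Theta(1/(m\eps^2)))$, until the task becomes impossible at $m$ of order $1/\eps$. Consequently, polynomially many coalitions can guarantee a gap of order $(n\log n)^{-1/2}$ and no better, while the classical rate $1/n$ takes exponentially many. The lower bounds are worst-case statements, and they already hold for economies with identical homothetic preferences.
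\end{quote}

\newpage
\tableofcontents
\newpage

\noindent\hfill\begin{minipage}{0.55\textwidth}\small
``The whole acts as one market, not because any of its members survey the whole field, but because their limited individual fields of vision sufficiently overlap \ldots''

\smallskip
---F. A. Hayek, ``The Use of Knowledge in Society'' (1945)
\end{minipage}

\section{Introduction}

Core convergence is a standard justification for price-taking. If no coalition can improve upon an allocation of a large economy, then some price vector nearly supports that allocation \citep{ds63,a78}. The hypothesis, however, refers to all $2^n-1$ coalitions of $n$ agents, and an opportunity that nobody knows about disciplines nothing. \citet{h37} asked how much people have to know before an economist is entitled to speak of equilibrium. For core convergence, the question is how many coalitions have to be known, and by whom.

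\citet{liu} formalizes this question. An agent rejects an allocation when a coalition she knows blocks it, and the informational burden of an economy is the least number of coalitions that together block everything outside the core. For the two-type, two-good replica economy of \citet{s75} with $k\ge3$ agents of each type, Liu finds that the burden is $2k+1$, that nobody needs more than two coalitions, and that two coalitions containing almost everybody cannot be dispensed with. She leaves open what happens in general economies, and how a sufficient distribution of knowledge could come about.

The two open questions are connected. Liu's construction links each agent to partners of the opposite type, so it can be built only by someone who knows everybody's type. Hayek's concern was a society in which no such person exists. We therefore require the coalitions to be fixed \emph{before} endowments and preferences are specified. We call a family of coalitions a \emph{universal $\eps$-covering} if, in every economy, each feasible allocation that the family leaves unblocked is within $\eps$ of being competitive. Here ``every economy'' means every exchange economy with $n$ agents, $\ell$ goods, endowments in $[0,1]^\ell$ and monotone preferences. ``Within $\eps$'' refers to the per-capita competitive gap of \citet{a78}.

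Our main result, Theorem~\ref{th:main}, bounds the size of such coverings from both sides. Let $\beta$ be the number of coalitions per agent that is needed when no coalition may have more than $m$ members. There are constants $c,C>0$, depending only on $\ell$, such that for $\eps\le c$ and $C/\eps\le m\le n$,
\[
c\,\Bigl(\frac1\eps\Bigr)^{\ell-1}\exp\Bigl(\frac{c}{m\eps^2}\Bigr)
\;\le\;\beta\;\le\;
C\,\Bigl(\frac1\eps\Bigr)^{\ell-1}\log\Bigl(\frac1\eps\Bigr)\exp\Bigl(\frac{C}{m\eps^2}\Bigr).
\]

The population $n$ appears on neither side. At a given precision, a bounded number of groups of bounded size per person suffices, however large and heterogeneous the economy is. No economy-wide coalition is needed. No designer is needed either: the upper bound is attained, with probability at least $1-\ee^{-n}$, when each agent draws her groups independently at random.

Precision, by contrast, is costly. Once groups of size $\eps^{-2}$ are allowed, the burden is $\eps^{-(\ell-1)}$ up to a logarithm. This is also the order of the number of price vectors that can be told apart at resolution $\eps$. In particular, no fixed number of coalitions per agent yields convergence in all economies, while any number that tends to infinity does.

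Taking $m=n$ reveals a threshold inside the classical theory. Precision $n^{-1/2}$ can be guaranteed by polynomially many coalitions. Beyond that point the exponential factor takes over. The best guarantee available from polynomially many coalitions is of order $(n\log n)^{-1/2}$, and Anderson's rate $1/n$ requires exponentially many.

The upper bound rests on a count of blocking coalitions (Theorem~\ref{th:many}). If $\eps$ is small, $n\ge\eps^{-2}$, and a feasible allocation has gap greater than $\eps$, then a fraction at least $c\,\eps^{\ell-1}$ of all coalitions block it. The order of this fraction cannot be improved.

Three qualifications apply. First, the target is approximate competitiveness on average over agents, whereas Liu's target is the exact core of one known economy. Second, the lower bounds concern the worst case. The economy that defeats a family depends on that family, and its goods are close complements, so smaller families may suffice for economies with a common bound on the curvature of indifference surfaces. Third, we do not know whether the factor $\log(1/\eps)$ is necessary, and we do not determine the constants.

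Section~\ref{sec:model} recalls exchange economies and the competitive gap. Section~\ref{sec:info} gives an example and defines universal coverings. Section~\ref{sec:results} states and discusses the results. All proofs are in the Appendix.

\subsection{Contribution and Related Literature}

\paragraph{Informational burden.}
The formulation of individual knowledge as a covering problem, and the count of coalitions as its measure, are due to \citet{liu}, who derives them from a proof-theoretic model of rejection. We adopt both. We pass from one replica family to general exchange economies, and we ask a single covering to serve them all. Liu's almost-grand coalitions are necessary for recovering the core exactly. Theorem~\ref{th:main} shows that in large economies they are unnecessary at every fixed precision.

\paragraph{Core convergence and restricted blocking.}
\citet{a78} bounds the competitive gap of core allocations by $O(1/n)$ without convexity or continuity. \citet{sch72}, \citet{g72} and \citet{v72} restrict the size or composition of blocking coalitions in atomless economies. The closest predecessor of our upper bound is \citet{mc79}, who shows that coalitions of bounded size force a small average gap in finite economies. \citet{be23} obtain a guarantee for every individual agent in replica economies with strongly concave utilities. These two results admit \emph{all} coalitions up to a size $m$ that grows as $\eps$ falls, hence on the order of $n^m$ coalitions. For the average gap, we reduce the number to a multiple of $n$ and bound the multiple from both sides.

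\paragraph{The abundance of blocking coalitions.}
\citet{mc78} proves that, in large smooth economies, about half of all coalitions block a Pareto optimal allocation that is bounded away from being Walrasian. \citet{gwy07} treat coalitions of a prescribed relative size. Theorem~\ref{th:many} shows what is left of this phenomenon without smoothness, convexity or Pareto optimality: the guaranteed fraction is of order exactly $\eps^{\ell-1}$.

\paragraph{Random communication and sampled coalitions.}
\citet{kow86} let coalitions form among agents linked in a random graph, and show that non-Walrasian allocations are blocked with probability tending to one if links do not become rare too quickly. In their model every suitably linked group may block, while we count each known coalition separately. \citet{bpz15} use sampled coalitions to find payoffs of a cooperative game that a fresh random coalition is unlikely to block. Our sampling step is of the same familiar kind, going back to \citet{hw87}. The difficulty here is to pass from rarely being blocked to the existence of prices, with the right dependence on $\eps$.

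\paragraph{Probability and discrepancy.}
The upper bound starts from Anderson's separation argument and uses the Shapley--Folkman lemma \citep{st69}. It also needs a lower bound on the probability that a sum of independent vectors falls in an orthant. Our Lemma~\ref{lem:orthant} is a relative of the reverse Littlewood--Offord theorem of \citet{b83}; see also \citet{hjns24}. Like Beck's proof, ours is Fourier-analytic, and the test function is of the type used in sphere packing \citep{ce03}. The lower bound uses the partial coloring lemma of \citet{lm15}, a descendant of the method of \citet{sp85}.

\section{Exchange Economies and the Competitive Gap: An Overview}\label{sec:model}

The number of goods $\ell\ge2$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $\ell$ and may change from one occurrence to the next. Vector inequalities are coordinatewise, $\one=(1,\dots,1)$, $|\cdot|$ is the Euclidean norm of a vector, and $y(S):=\sum_{i\in S}y_i$.

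An \emph{economy} on $N=\{1,\dots,n\}$ gives each agent $i$ an endowment $e_i$ and a utility function $u_i:\R^\ell_+\to\R$ such that:
\begin{itemize}
\item[\textbf{A1.}] $e_i\in[0,1]^\ell$;
\item[\textbf{A2.}] $u_i(y)>u_i(y')$ whenever $y$ strictly exceeds $y'$ in every coordinate.
\end{itemize}
Nothing else is assumed. An allocation $x\in(\R^\ell_+)^N$ is \emph{feasible} if $x(N)\le e(N)$. A nonempty coalition $S$ \emph{blocks} $x$ if there are bundles $(y_i)_{i\in S}$ with $y(S)\le e(S)$ and $u_i(y_i)\ge u_i(x_i)$ for all $i\in S$, at least one of the utility inequalities being strict. It \emph{strictly blocks} $x$ if all of them can be made strict. Our positive results produce strict blocking and our negative results exclude all blocking, so every statement holds under either convention.

Let $\Delta=\{p\in\R^\ell_+:p\cdot\one=1\}$. Given a feasible $x$, put
\[
g_i(p):=\inf\{p\cdot(y-e_i):\ y\in\R^\ell_+,\ u_i(y)>u_i(x_i)\}.
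\]

\begin{definition}[\textbf{Competitive gap}]
The \emph{competitive gap} of a feasible allocation $x$ is
\[
\gap(x):=\inf_{p\in\Delta}\ \frac1n\sum_{i\in N}\Bigl(|p\cdot(x_i-e_i)|+|g_i(p)|\Bigr).
\]
\end{definition}

The first term compares agent $i$'s spending with her income. The second compares her income with the least cost of doing better than $x_i$. Both vanish at a Walrasian equilibrium. The theorem of \citet{a78} says that the gap is at most $C/n$ when no coalition at all blocks $x$.

\section{Describing Knowledge That Does Not Depend on the Economy}\label{sec:info}

\subsection{A Motivating Example}\label{subsec:example}

There are two goods, and everybody has utility $\min\{y^1,y^2\}$. Each agent carries two signs $\zeta_i,t_i\in\{-1,1\}$, and the four combinations are equally frequent. For a small $\alpha>0$, let
\[
e_i=\bigl(\tfrac12,\tfrac12\bigr)+\tfrac18\bigl(\zeta_i-\alpha t_i,\ 2\alpha t_i-\zeta_i\bigr).
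\]
Thus $\zeta_i$ says which good agent $i$ has more of, and $t_i$ says whether she is slightly rich or slightly poor. The proposal is equal division, $x_i=(\frac12,\frac12)$.

\medskip\noindent\textit{Step 1: Is the proposal competitive?}
At prices $p$, the average of $|p\cdot(x_i-e_i)|$ is $\frac18\max\{|p_1-p_2|,\ \alpha|2p_2-p_1|\}$. Since $3(p_1-p_2)+2(2p_2-p_1)=1$, the gap is at least $\alpha/40$.

\medskip\noindent\textit{Step 2: Who can block it?}
A coalition $S$ blocks exactly when it owns more than $|S|/2$ of both goods, that is, when
\begin{equation}\label{eq:window}
\alpha\,t(S)<\zeta(S)<2\alpha\,t(S).
\end{equation}
It must be richer than average, and its holdings must also be almost perfectly balanced. Someone who sees the signs can easily assemble such a coalition in a large population.

\medskip\noindent\textit{Step 3: What if the signs are not seen?}
In a coalition of $m$ agents chosen blindly, $\zeta(S)$ and $t(S)$ are typically of order $\sqrt m$. One therefore expects $\zeta(S)$ to fall in the window \eqref{eq:window} with probability of order $\alpha$ at best. With $\ell$ goods there are $\ell-1$ such coincidences to arrange.

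\medskip\noindent\textit{Step 4: Why does size matter?}
Since $\zeta(S)$ is an integer, \eqref{eq:window} forces $t(S)>1/(2\alpha)$. This is impossible for $m\le1/(2\alpha)$. For $m$ between the orders $1/\alpha$ and $1/\alpha^2$ it is a large deviation, whose probability is exponentially small in $1/(m\alpha^2)$.

\medskip
The last two steps are only a guide. The theorems below show that no clever choice of coalitions avoids these two obstacles, and that no economy presents substantially worse ones.

\subsection{Universal coverings}

An \emph{information structure} is a profile $(\mathcal S_i)_{i\in N}$, where $\mathcal S_i$ is a collection of coalitions containing $i$. Agent $i$ \emph{rejects} $x$ if some member of $\mathcal S_i$ blocks $x$, and $x$ is \emph{unopposed} if nobody rejects it. \citet{liu} derives this rule from provability when agents share a utility function. We take it as the definition, so knowing a coalition means knowing enough about its members' resources and tastes to recognize when it blocks. Core allocations are unopposed under every information structure.

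\begin{definition}[\textbf{Universal covering and its burden}]
A family $\mathcal K$ of coalitions is a \emph{universal $\eps$-covering} if, in every economy on $N$, every feasible $x$ with $\gap(x)>\eps$ is blocked by some member of $\mathcal K$.

Let $\mu(n,m,\eps)$ be the least cardinality of a universal $\eps$-covering whose coalitions have at most $m$ members. Let $\beta(n,m,\eps)$ be the least value of $\max_i|\mathcal S_i|$ among information structures whose union is such a covering. Both are $\infty$ if no such covering exists.
\end{definition}

Clearly $\mu/n\le\beta$. We bound $\beta$ from above and $\mu/n$ from below, so both bounds apply to both quantities.

One way of producing an information structure requires no coordination. In the \emph{random acquaintance structure} with parameters $(b,h)$, each agent forms $b$ groups. Each group contains her, and contains each other agent with probability $h/n$, all draws being independent. She discards any group with more than $2h$ members and knows the rest.

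\section{The Informational Burden of Approximate Competition}\label{sec:results}

\subsection{How many coalitions block?}

Let $\Prb_q$ be the law of the random set $S\subseteq N$ that contains each agent independently with probability $q$.

\begin{theorem}[\textbf{Abundance of blocking coalitions}]\label{th:many}
There are $c,C>0$, depending only on $\ell$, such that the following hold for $0<\eps\le c$.
\begin{itemize}
\item[\textbf{(i)}] Let $C/\eps\le h\le n/2$. In every economy, for every feasible $x$ with $\gap(x)>\eps$,
\[
\Prb_{h/n}\bigl(S\text{ strictly blocks }x\bigr)\ \ge\ c\,\eps^{\ell-1}\exp\Bigl(-\frac{C}{h\eps^2}\Bigr).
\]
\item[\textbf{(ii)}] Let $n\ge\eps^{-2}$. Every feasible allocation with gap greater than $\eps$ is strictly blocked by at least $c\,\eps^{\ell-1}2^n$ coalitions. In some economy, some such allocation is blocked by at most $C\eps^{\ell-1}2^n$ coalitions.
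\end{itemize}
\end{theorem}

The idea behind part (i) is that a positive gap lets us bias the sampling slightly toward the agents whom $x$ treats badly, so that the sampled coalition has a surplus of every good on average. This surplus can be much smaller than the sampling noise, so a law of large numbers is of no use. The noise must happen to be small in $\ell-1$ directions, while in the remaining direction it only needs the right sign. A further difficulty is that A1 bounds endowments but not consumption, so a few agents may make the noise very large. The proof samples heavy consumers less often, and shows that the goods saved in this way make up for the noise they cause.

\subsection{Local knowledge and the precision of competition}

Theorem~\ref{th:many} concerns one allocation at a time. The main result concerns a single family that must handle all allocations of all economies.

\begin{theorem}[\textbf{Informational burden of approximate competition}]\label{th:main}
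There are $c,C>0$, depending only on $\ell$, such that the following hold for $0<\eps\le c$, $n\ge C$ and $1\le m\le n$.
\begin{itemize}
\item[\textbf{(i)}] \textbf{(Sufficiency)} If $m\ge C/\eps$, then
\[
\beta(n,m,\eps)\ \le\ C\,\eps^{-(\ell-1)}\log(1/\eps)\,\exp\Bigl(\frac{C}{m\eps^2}\Bigr).
\]
Indeed, let $h=\frac12\min\{m,\eps^{-2}\}$. For some integer $b$ that obeys this bound and does not depend on $n$, the random acquaintance structure with parameters $(b,h)$ yields a universal $\eps$-covering with probability at least $1-\ee^{-n}$.
\item[\textbf{(ii)}] \textbf{(Necessity)} For every $m$,
\[
\frac{\mu(n,m,\eps)}{n}\ \ge\ c\,\eps^{-(\ell-1)}\exp\Bigl(\frac{c}{m\eps^2}\Bigr),
\]
and $\mu(n,m,\eps)=\infty$ if $m\le c/\eps$.
\item[\textbf{(iii)}] Part (ii) remains true if coalitions with at least $n-m$ members are also allowed, and the covering is required to work only for economies whose agents share one continuous, strictly increasing, strictly concave and homothetic utility function.
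\end{itemize}
\end{theorem}

The theorem identifies two scales of group size. Below a multiple of $1/\eps$, no number of groups is enough. Between the orders $1/\eps$ and $1/\eps^2$, size and number are substitutes: at the lower end each agent needs exponentially many groups in $1/\eps$, and at the upper end polynomially many. Allowing groups larger than $1/\eps^2$ saves at most a factor of order $\log(1/\eps)$.

Part (i) bounds the scope of individual knowledge as well as the number of coalitions. As Liu points out, an almost-grand coalition counts as one unit although it concerns nearly the whole population. Here, for $n\ge\eps^{-2}$, each agent needs information about at most $C\eps^{-(\ell+1)}\log(1/\eps)$ people. Moreover, her list of groups never has to be revised when tastes or endowments change.

Part (iii) shows that the cost is not caused by irregular preferences, since the utility functions there satisfy Liu's own assumptions. It also shows that almost-grand coalitions do not remove the cost.

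\subsection{The rate of convergence under limited knowledge}

We can also fix what individuals know and ask how competitive the outcome must be. For a positive integer $b$, let
\[
\eps^*(n,b):=\inf\{\eps>0:\ \beta(n,n,\eps)\le b\}.
\]
This is the best gap that can be guaranteed in all economies with $b$ coalitions per agent, of unrestricted size.

\begin{corollary}[\textbf{Convergence under limited knowledge}]\label{cor:rate}
There are $c,C>0$, depending only on $\ell$, with the following properties.
\begin{itemize}
\item[\textbf{(i)}] For $n\ge C$ and $b\ge1$, we have $\eps^*(n,b)\ge c\,b^{-1/(\ell-1)}$. For $b\ge C$,
\[
\limsup_{n\to\infty}\eps^*(n,b)\le C\Bigl(\frac{\log b}{b}\Bigr)^{1/(\ell-1)}.
\]
In particular, $\eps^*(n,b_n)\to0$ if and only if $b_n\to\infty$.
\item[\textbf{(ii)}] For $n\ge C$ and $n^\ell\le b\le2^n$,
\[
\frac{c}{\sqrt{n\log b}}\ \le\ \eps^*(n,b)\ \le\ \frac{C}{\sqrt{n\log b}}.
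\]
\end{itemize}
\end{corollary}

When $b$ is fixed and the market is large, precision is limited by knowledge, and further entry cannot push the guaranteed gap below $c\,b^{-1/(\ell-1)}$. When $b\ge n^\ell$, precision is limited mainly by the size of the market, and further knowledge helps only through its logarithm. At $b=2^n$, part (ii) returns Anderson's rate. The qualitative conclusion of core convergence thus needs very little knowledge per person. Its classical rate, as a guarantee for all economies, needs an amount exponential in the population.

\section*{Appendix: Proofs}
\addcontentsline{toc}{section}{Appendix: Proofs}

Besides textbook inequalities, we use two published results.

\medskip\noindent\textbf{Shapley--Folkman lemma} \citep{st69}\textbf{.}
\emph{Let $Z_1,\dots,Z_k\subset\R^\ell$ be nonempty finite sets. Every point of $\sum_i\conv Z_i$ can be written as $\sum_iz_i$, where $z_i\in\conv Z_i$ for all $i$ and $z_i\in Z_i$ for all but at most $\ell$ indices.}

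\medskip\noindent\textbf{Partial coloring lemma} (\citealp{lm15}; Theorem 4 of the arXiv version, with starting point $0$)\textbf{.}
\emph{Let $\sigma_1,\dots,\sigma_J\in\R^\nu$ and $\lambda_1,\dots,\lambda_J\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le\nu/16$. Then there is $t\in[-1,1]^\nu$ with $|t\cdot\sigma_j|\le\lambda_j|\sigma_j|$ for all $j$, and with $|t_k|\ge\frac12$ for at least $\nu/2$ indices $k$.}

\medskip
Lemmas~\ref{lem:orthant}--\ref{lem:list} prepare the positive results, and Lemma~\ref{lem:economy} prepares the negative ones. The point of the first lemma is that the variance of the last coordinate does not appear.

\begin{lemma}[\textbf{Orthant probability}]\label{lem:orthant}
For each $d\ge2$ there are $\eta\in(0,1)$ and $c_d>0$ with the following property. If $Y=\sum_iY_i$ is a finite sum of independent mean-zero random vectors in $[-\eta,\eta]^d$, then
\[
\Prb(Y\le\one)\ \ge\ c_d\prod_{j=1}^{d-1}\bigl(1+\Var Y^j\bigr)^{-1/2}.
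\]
\end{lemma}

\begin{proof}
In this proof constants depend only on $d$. Put $R=d+4$. After multiplying all vectors by $R$, it suffices to prove the bound for $\Prb(Y\le R\one)$, assuming $|Y_i|\le\kappa$ for a constant $\kappa\le\frac12$ to be chosen. Let $\Sigma$ be the covariance matrix of $Y$, and set $Q(\xi)=\xi^\top\Sigma\xi$ and $A=I+\Sigma$.

\smallskip\noindent\emph{Step 1: A test function.}
Let $s(\xi)=\max\{0,1-|\xi|^2\}$ and $f=s^3$. The function $f$ is twice continuously differentiable, and its Laplacian satisfies
\[
\nabla^2f+R^2f=s\,\bigl[24-6Rs+R^2s^2\bigr]=s\,\bigl[(Rs-3)^2+15\bigr].
\]
Hence the convolution $\psi=(\nabla^2f+R^2f)*f$ is continuous, positive for $|\xi|<2$, and zero elsewhere. Its Fourier transform is
\[
F(y):=\int\psi(\xi)\ee^{\ii\xi\cdot y}\,d\xi=(R^2-|y|^2)\,\hat f(y)^2,
\]
where $\hat f(y)=\int f(\xi)\ee^{\ii\xi\cdot y}d\xi$ is real because $f$ is even. So $F(y)\le0$ for $|y|\ge R$, and $F\le F(0)$ everywhere. Writing $\phi$ for the characteristic function of $Y$, we obtain for every $a\in\R^d$
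\begin{equation}\label{eq:fourier}
F(0)\,\Prb(|Y-a|<R)\ \ge\ \Ex F(Y-a)=\int\psi(\xi)\phi(\xi)\ee^{-\ii\xi\cdot a}\,d\xi .
\end{equation}

\smallskip\noindent\emph{Step 2: The characteristic function.}
Fix $|\xi|\le2$. Let $\phi_i=\Ex\ee^{\ii\xi\cdot Y_i}$ and $Q_i=\Ex(\xi\cdot Y_i)^2\le4\kappa^2\le1$, so that $Q=\sum_iQ_i$. Taylor's formula gives
\[
|\phi_i-(1-Q_i/2)|\le\kappa Q_i/3,\qquad|\ee^{-Q_i/2}-(1-Q_i/2)|\le Q_i^2/8\le\kappa Q_i/4 .
\]
Therefore $|\phi_i-\ee^{-Q_i/2}|\le\kappa Q_i$ and $|\phi_i|\le\ee^{-Q_i/3}$. Replacing the factors of $\phi=\prod_i\phi_i$ one at a time,
\[
|\phi-\ee^{-Q/2}|\le\sum_i\kappa Q_i\,\ee^{-(Q-Q_i)/3}\le2\kappa Q\,\ee^{-Q/3}.
\]

\smallskip\noindent\emph{Step 3: Balls near the mean.}
Suppose $a^\top A^{-1}a\le\kappa^2$. For $|\xi|\le2$, the Cauchy--Schwarz inequality gives $|\xi\cdot a|\le\kappa\sqrt{Q+4}$. With Step 2, this yields
\[
|\phi(\xi)\ee^{-\ii\xi\cdot a}-\ee^{-Q/2}|\le C\kappa\,\ee^{-Q/4}.
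\]
Integrating over the ellipsoid $\xi^\top A\xi\le1$, which lies in the unit ball, shows that $\int\psi\,\ee^{-Q/2}\ge c(\det A)^{-1/2}$. Since $\psi(\xi)\le C\ee^{-|\xi|^2/4}$, we also have $\int\psi\,\ee^{-Q/4}\le C(\det A)^{-1/2}$. None of these constants depends on $\kappa$. Fixing $\kappa$ small enough, we conclude from \eqref{eq:fourier} that
\begin{equation}\label{eq:ball}
\Prb(|Y-a|<R)\ge c\,(\det A)^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 4: A row of balls.}
Let $A'$ be $A$ without its last row and column. By Cramer's rule, $(A^{-1})_{dd}=\det A'/\det A$. So \eqref{eq:ball} applies to $a=(0,\dots,0,-2Rk)$ for every integer $k$ with
\[
0\le k\le k^*:=\frac{\kappa}{2R}\Bigl(\frac{\det A}{\det A'}\Bigr)^{1/2}.
\]
There are more than $k^*$ such integers. The corresponding open balls of radius $R$ are disjoint and lie in $\{y\le R\one\}$. Hence $\Prb(Y\le R\one)\ge c(\det A')^{-1/2}$. Finally, Hadamard's inequality gives $\det A'\le\prod_{j<d}(1+\Var Y^j)$.
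\end{proof}

Given $x$, call $z\in\R^\ell$ an \emph{improving trade} for agent $i$ if $e_i+z\ge0$ and $u_i(e_i+z)>u_i(x_i)$. The next lemma constructs the biased sampling probabilities $\theta_i$ and the expected surpluses $r_j$.

\begin{lemma}[\textbf{Biased participation}]\label{lem:bias}
For each $K\ge1$ there is $C_K$, depending only on $K$ and $\ell$, with the following property. Let $0<\eps\le1$, $C_K/\eps\le h\le n/2$ and $q=h/n$, and let $x$ be feasible with $\gap(x)>\eps$. Then there are $T\subseteq N$, numbers $r_1,\dots,r_\ell>0$, and, for each $i\in T$, a number $\theta_i\in[q/2,3q/2]$, a finite set $Z_i$ of improving trades, and a point $w_i\in\conv Z_i$, such that for every good $j$:
\begin{itemize}
\item[(a)] $\sum_{i\in T}\theta_iw_i^j\le-r_j$;
\item[(b)] $|z^j|\le r_j/K$ for all $i\in T$ and $z\in Z_i$;
\item[(c)] $\sum_{i\in T}\theta_i(w_i^j)^2\le8\ell^2r_j^2/\eps^2$;
\item[(d)] $q\,|N\setminus T|+\sum_{i\in T}(\theta_i-q)^2/q\le C_K\bigl(1+1/(h\eps^2)\bigr)$.
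\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Separation.} This step follows \citet{a78}. Fix $p\in\Delta$. By A2, $g_i(p)\le p\cdot(x_i-e_i)$, and by feasibility the right-hand sides have a nonpositive sum. If real numbers have a nonpositive sum, the sum of their absolute values is at most twice the sum of their negative parts. Applying this to both sequences gives
\[
\eps n<\sum_i\bigl(|p\cdot(x_i-e_i)|+|g_i(p)|\bigr)\le-4\sum_i\min\{0,g_i(p)\}.
\]
Let $H$ be the sum over $i$ of the convex hull of $0$ and the improving trades of $i$. We have just shown that $\inf_{z\in H}p\cdot z<-\eps n/4$ for every $p\in\Delta$. If $H$ missed the set $\{z\le-(\eps n/4)\one\}$, a separating hyperplane would give a $p\in\Delta$ violating this inequality. So there are weights $\omega_i(y)\ge0$, each $\omega_i$ supported on finitely many bundles that $i$ strictly prefers to $x_i$, with
\begin{equation}\label{eq:sep}
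\sum_y\omega_i(y)\le1\quad\text{for all }i,\qquad\sum_i\sum_y\omega_i(y)(y-e_i)\le-\frac{\eps n}{4}\one .
\end{equation}

\smallskip\noindent\emph{Step 2: A weighted list of bundles.}
Put
\[
r_0=2\ell(K+1)+K+2\eps\sqrt h,\qquad\tau=\frac{8r_0}{\eps h}.
\]
For $C_K$ large, $\tau\le\frac12$ and $h\ge K$. An \emph{item} consists of an agent $i$, a bundle $y$ that she strictly prefers to $x_i$, and a mass. Give each agent one \emph{main} item, with bundle $x_i+(r_0/h)\one$ and mass $q$. For each $y$ with $\omega_i(y)>0$, give her an \emph{auxiliary} item with bundle $y$ and mass $q\tau\omega_i(y)$.

The \emph{excess demand} of a list of items is the mass-weighted sum of the vectors $y-e_i$. By feasibility and \eqref{eq:sep}, our list has excess demand at most $(r_0-\tau\eps h/4)\one=-r_0\one$. Its total mass lies between $h$ and $2h$. By A1, the mass-weighted sum of $y^j$ is therefore at most $2h$ for each $j$. Note also that removing mass $\delta$ from an item with bundle $y$ adds at most $\delta-\delta y^j$ to the excess demand for good $j$.

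\smallskip\noindent\emph{Step 3: Deleting the largest bundles.}
For each good $j$, order all the items by decreasing $y^j$ and take the shortest initial segment of mass at least $K$. Its mass is at most $K+1$. Let $M_j$ be the value of $y^j$ at its last item. Delete the items in these $\ell$ segments, and also all items of any agent whose main item is deleted. Let $T$ be the set of agents whose main item survives.

Then $q|N\setminus T|\le\ell(K+1)$, and the deleted mass is at most $2\ell(K+1)$. The deletion adds at most $2\ell(K+1)-KM_j$ to the excess demand for good $j$. Every surviving item has $y^j\le M_j$.

\smallskip\noindent\emph{Step 4: Discounting the remaining large bundles.}
Let $U_j$ be the mass-weighted sum of $(y^j)^2$ over the surviving items, and let $V_j=(h+M_j^2+U_j)^{1/2}$. From each surviving item remove the fraction
\[
\varphi(y)=\frac{\eps}{2\ell}\sum_{j=1}^\ell\frac{y^j}{V_j}\ \le\ \frac12
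\]
of its mass. Since $V_j\ge\sqrt h$, the mass removed is at most $\frac{\eps}{2\ell}\cdot\ell\cdot2h/\sqrt h=\eps\sqrt h$. The mass-weighted amount of good $j$ removed is at least $\eps U_j/(2\ell V_j)$. Adding up Steps 2--4, the final excess demand for good $j$ is at most $-r_j$, where
\[
r_j:=K(1+M_j)+\eps\sqrt h+\frac{\eps U_j}{2\ell V_j}.
\]

\smallskip\noindent\emph{Step 5: Verification.}
For $i\in T$, let $\theta_i$ be the final mass of her items, $Z_i$ the set of their trades $y-e_i$, and $w_i$ the average of these trades weighted by final mass. Then (a) holds by Step 4, and (b) holds because $|y^j-e_i^j|\le1+M_j$.

For (c), Jensen's inequality and $(y^j-e_i^j)^2\le(y^j)^2+1$ give $\sum_i\theta_i(w_i^j)^2\le U_j+2h\le2V_j^2$. Moreover,
\[
V_j=\frac{h+M_j^2+U_j}{V_j}\le\sqrt h+M_j+\frac{U_j}{V_j}\le\frac{2\ell r_j}{\eps}.
\]

For (d), let $y_i$ be the bundle of the main item of $i\in T$. Then $-q\varphi(y_i)\le\theta_i-q\le q\tau$. So $\theta_i\in[q/2,3q/2]$, and by the Cauchy--Schwarz inequality
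\[
\sum_{i\in T}\frac{(\theta_i-q)^2}{q}\le\sum_{i\in T}q\,\varphi(y_i)^2+h\tau^2
\le\frac{\eps^2}{4\ell}\sum_j\frac{U_j}{V_j^2}+\frac{64r_0^2}{\eps^2h}\le1+\frac{64r_0^2}{\eps^2h}.
\]
Together with the definition of $r_0$ and the bound on $q|N\setminus T|$, this gives (d).
\end{proof}

There are infinitely many economies and allocations, so a union bound over them is not available. The next lemma replaces them by a finite list.

\begin{lemma}[\textbf{A short list of blocking families}]\label{lem:list}
There are $c_1,C_1,C_2,C_3>0$, depending only on $\ell$, with the following property. Let $0<\eps\le1$, $C_2/\eps\le h\le n/2$ and $q=h/n$. There is a list of at most $h^{C_3n}$ families of coalitions, all with sizes in $[h/2,2h]$, such that for every economy and every feasible $x$ with $\gap(x)>\eps$, some family $\mathcal A$ on the list consists of coalitions that strictly block $x$ and satisfies
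\[
\Prb_q(\mathcal A)\ \ge\ \rho:=c_1\,\eps^{\ell-1}\exp\Bigl(-\frac{C_1}{h\eps^2}\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The list.}
Let $G=\lceil8h\rceil$. For each $T\subseteq N$ and each choice of vectors $\hat w_i\in[-1,1]^\ell$, $i\in T$, whose coordinates are multiples of $1/G$, put on the list the family
\[
\mathcal A(T,\hat w)=\bigl\{S\subseteq T:\ h/2\le|S|\le2h,\ \ \hat w(S)\le-\tfrac14\one\bigr\}.
\]
Taking $C_2\ge2$, the list has at most $(1+(2G+1)^\ell)^n\le h^{C_3n}$ entries.

Now fix the economy and $x$. Take $\eta$ from Lemma~\ref{lem:orthant} with $d=\ell+1$, and apply Lemma~\ref{lem:bias} with $K=\max\{8\ell,2/\eta\}$, taking $C_2\ge C_K$. Put $\tilde w_i^j=w_i^j/r_j$, so that $|\tilde w_i^j|\le1/K$ by (b). Round each coordinate of $\tilde w_i$ up to a multiple of $1/G$ to obtain $\hat w_i$, and let $\mathcal A=\mathcal A(T,\hat w)$.

\smallskip\noindent\emph{Step 2: Every $S\in\mathcal A$ strictly blocks $x$.}
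We have $w^j(S)\le-r_j/4$ for every $j$. Apply the Shapley--Folkman lemma to $w(S)\in\sum_{i\in S}\conv Z_i$, and replace each of the at most $\ell$ exceptional summands by any element of the corresponding $Z_i$. By (b), this changes coordinate $j$ of the sum by at most $2\ell r_j/K\le r_j/4$. We obtain one improving trade for each member of $S$, with a nonpositive sum.

\smallskip\noindent\emph{Step 3: Probability under biased sampling.}
Let $\Prb_\theta$ be the law of the random subset $S$ of $T$ that contains each $i$ independently with probability $\theta_i$. Set $W_i=\theta_i/q$ if $i\in S$, and $W_i=(1-\theta_i)/(1-q)$ otherwise. Since $q\le\frac12$, we have $W_i\in[\frac12,\frac32]$. Define
\[
\Lambda_i=\log W_i,\qquad\Lambda=\sum_{i\in T}\Lambda_i,\qquad
\chi_i=\frac{(\theta_i-q)^2}{q(1-q)},\qquad L=1+\sum_{i\in T}\chi_i .
\]
Direct calculation gives $\Ex_\theta(W_i-1)=\Ex_q(W_i-1)^2=\chi_i$. On $[\frac12,\frac32]$ we have $\log W\le W-1$ and $|\log W|\le2|W-1|$. Hence $\Ex_\theta\Lambda_i\le\chi_i$ and $\Ex_\theta\Lambda_i^2=\Ex_q(W_i\Lambda_i^2)\le6\chi_i$. It follows that $\Ex_\theta\Lambda\le L$ and $\Var_\theta\Lambda\le6L$. Also $|\Lambda_i-\Ex_\theta\Lambda_i|\le\log3<2$.

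Let $I_i$ be the indicator of $i\in S$. Under $\Prb_\theta$, the vectors
\[
Y_i=\Bigl(\frac{\eta}{2L}(\Lambda_i-\Ex_\theta\Lambda_i),\ \ 2(I_i-\theta_i)\tilde w_i\Bigr)\in\R^{1+\ell},\qquad i\in T,
\]
are independent, have mean zero, and lie in $[-\eta,\eta]^{1+\ell}$. The first coordinate of their sum $Y$ has variance at most $2$. By (c), each other coordinate has variance at most $32\ell^2/\eps^2$. Lemma~\ref{lem:orthant} ignores the last coordinate, so it gives $\Prb_\theta(Y\le\one)\ge c\,\eps^{\ell-1}$. By (a), on this event
\begin{equation}\label{eq:event}
\tilde w(S)\le-\tfrac12\one\qquad\text{and}\qquad\Lambda\le(1+2/\eta)L .
\end{equation}

\smallskip\noindent\emph{Step 4: Removing the bias.}
For each $S\subseteq T$,
\[
\Prb_q(\{S\})=(1-q)^{|N\setminus T|}\,\ee^{-\Lambda(S)}\,\Prb_\theta(\{S\}).
\]
We have $1-q\ge\ee^{-2q}$, and (d) bounds both $q|N\setminus T|$ and $L$ by $C(1+1/(h\eps^2))$. Summing over the sets that satisfy \eqref{eq:event}, we get
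\[
\Prb_q\bigl(S\subseteq T,\ \tilde w(S)\le-\tfrac12\one\bigr)\ge2\rho
\]
for suitable $c_1,C_1$ that do not depend on $C_2$. Any such $S$ with size in $[h/2,2h]$ belongs to $\mathcal A$, because rounding adds at most $2h/G\le\frac14$ to each coordinate of the sum.

By Chernoff's inequality, the size falls outside $[h/2,2h]$ with probability at most $2\ee^{-h/8}$. Since $1/\eps\le h/C_2$,
\[
\log\frac2\rho\le\frac C\eps+\frac{C_1}{h\eps^2}\le\Bigl(\frac{C}{C_2}+\frac{C_1}{C_2^2}\Bigr)h\le\frac h8
\]
once $C_2$ is large. So $2\ee^{-h/8}\le\rho$, and $\Prb_q(\mathcal A)\ge\rho$.
\end{proof}

We turn to the economies used for the negative results, which extend the example of Section~\ref{subsec:example}. Let $n\ge2$, $\nu=\lfloor n/2\rfloor$ and $\alpha=100\ell^3\eps$, and assume $\alpha\le1$. Pair agent $2k-1$ with agent $2k$ for $k=1,\dots,\nu$. For a coalition $S$, define $\sigma_S\in\{-1,0,1\}^\nu$ by
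\[
(\sigma_S)_k=|S\cap\{2k-1\}|-|S\cap\{2k\}|.
\]
Then $|\sigma_S|^2$ counts the pairs that $S$ splits, so
\begin{equation}\label{eq:split}
|\sigma_S|^2\le\min\{|S|,\,n-|S|\}.
\end{equation}

\begin{lemma}[\textbf{Economies with few blocking coalitions}]\label{lem:economy}
Suppose that $\zeta^1,\dots,\zeta^{\ell-1}\in\{-1,1\}^\nu$ and $t\in[-1,1]^\nu$ satisfy
\begin{equation}\label{eq:nd}
\Bigl|\gamma_0t+\sum_{j=1}^{\ell-1}\gamma_j\zeta^j\Bigr|^2\ge\frac\nu8\sum_{j=0}^{\ell-1}\gamma_j^2\qquad\text{for all }\gamma\in\R^\ell.
\end{equation}
Then there is an economy with a common continuous, strictly increasing, strictly concave and homothetic utility function, in which equal division has gap greater than $\eps$, and every coalition $S$ that blocks equal division satisfies
\begin{equation}\label{eq:nec}
\zeta^j\cdot\sigma_S\ge1\ \text{ for }j=1,\dots,\ell-1,\qquad\text{and}\qquad\sum_{j=1}^{\ell-1}\zeta^j\cdot\sigma_S\le\ell\alpha\,(t\cdot\sigma_S).
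\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Endowments.} Define vectors in $\R^\nu$ by
\[
a^j=\zeta^j-\alpha t\quad(j<\ell),\qquad a^\ell=\ell\alpha t-\sum_{j<\ell}\zeta^j.
\]
Their entries are at most $2\ell$ in absolute value, and $\sum_{j\le\ell}a^j=\alpha t$. Let
\[
e^j_{2k-1}=\frac12+\frac{a^j_k}{4\ell},\qquad e^j_{2k}=\frac12-\frac{a^j_k}{4\ell},
\]
and let $e_n=\frac12\one$ if $n$ is odd. Then A1 holds, equal division is $x_i=\frac12\one$, and
\[
e^j(S)=\frac{|S|}2+\frac{a^j\cdot\sigma_S}{4\ell}.
\]

\smallskip\noindent\emph{Step 2: The gap.}
For $p\in\Delta$, write $f=\sum_{j\le\ell}p_ja^j=\gamma_0t+\sum_{j<\ell}\gamma_j\zeta^j$, where $\gamma_j=p_j-p_\ell$ and $\gamma_0=\alpha((\ell+1)p_\ell-1)$. These coefficients satisfy
\[
(\ell+1)\sum_{j=1}^{\ell-1}\gamma_j+\frac{\ell\gamma_0}{\alpha}=1.
\]
So $\Gamma:=\sum_{j=0}^{\ell-1}|\gamma_j|\ge\alpha/(\ell+1)$. Each entry of $f$ is at most $\Gamma$ in absolute value, and \eqref{eq:nd} gives $|f|^2\ge\nu\Gamma^2/(8\ell)$. Hence $\sum_k|f_k|\ge\nu\Gamma/(8\ell)$. Using $\nu\ge n/3$ and $\ell+1\le3\ell/2$,
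\[
\frac1n\sum_i|p\cdot(x_i-e_i)|=\frac{1}{2\ell n}\sum_k|f_k|\ge\frac{\alpha}{72\ell^3}=\frac{100}{72}\,\eps .
\]
Thus $\gap(x)>\eps$, whatever the preferences are.

\smallskip\noindent\emph{Step 3: Preferences.}
Let $\mathsf M_r(y)=(\frac1\ell\sum_j(y^j)^r)^{1/r}$ be the power mean, extended continuously to $\R^\ell_+$. For $\delta\in(0,1)$, put
\[
v=(1-\delta)\,\mathsf M_{-1/\delta}+\delta\,\mathsf M_{1/2}.
\]
This function is continuous, strictly increasing, concave and homogeneous of degree one, and $v(\one)=1$. It is superadditive, strictly so on nonproportional bundles because $\mathsf M_{1/2}$ is. Hence $u=\sqrt v$ is strictly concave and has the other required properties. Give every agent the utility $u$.

As $\delta\to0$, $v(y)\to\min_jy^j$. There are finitely many coalitions, so we can fix $\delta$ such that $v(e(S))<|S|/2$ for every $S$ with $\min_j a^j\cdot\sigma_S<0$.

\smallskip\noindent\emph{Step 4: Blocking.}
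If $S$ blocks $x$ with bundles $y_i$, then $v(e(S))\ge\sum_{i\in S}v(y_i)>|S|/2$. By Step 3, $a^j\cdot\sigma_S\ge0$ for all $j$. These numbers cannot all vanish, since then $v(e(S))=|S|/2$. So their sum $\alpha\,t\cdot\sigma_S$ is positive. For $j<\ell$, the integer $\zeta^j\cdot\sigma_S$ is at least $\alpha\,t\cdot\sigma_S>0$, and hence at least $1$. The last inequality in \eqref{eq:nec} restates $a^\ell\cdot\sigma_S\ge0$.
\end{proof}

We record two facts about random signs.
\begin{itemize}
\item[\textbf{F1.}] A sum of $s\ge1$ independent uniform signs takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$.
\item[\textbf{F2.}] Take at most $\ell$ independent uniform vectors in $\{-1,1\}^\nu$. By Chebyshev's inequality, with probability at least $1-C/\nu$ all their pairwise inner products are at most $\nu/(2\ell)$ in absolute value. In that case every eigenvalue of their Gram matrix is at least $\nu/2$.
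\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Part (i) follows from Lemma~\ref{lem:list}. If $n\ge\eps^{-2}$ and $\eps$ is small, we may take $h=n/2$ in part (i), and then $1/(h\eps^2)\le2$. This proves the first assertion of (ii).

For the second, draw $\zeta^1,\dots,\zeta^{\ell-1},t$ independently and uniformly from $\{-1,1\}^\nu$. Fix $S$. If $\sigma_S=0$, then \eqref{eq:nec} fails. Otherwise, \eqref{eq:nec} requires each $\zeta^j\cdot\sigma_S$ to be an integer between $1$ and $\ell\alpha|t\cdot\sigma_S|$. Conditioning on $t$ and using F1, the probability of \eqref{eq:nec} is at most
\[
\Ex\Bigl[\Bigl(\frac{\ell\alpha\,|t\cdot\sigma_S|}{|\sigma_S|}\Bigr)^{\ell-1}\Bigr]\le C\eps^{\ell-1},
\]
by Khintchine's inequality. By Markov's inequality, with probability at least $\frac12$ no more than $2C\eps^{\ell-1}2^n$ coalitions satisfy \eqref{eq:nec}. Since $n\ge\eps^{-2}$ is large, F2 shows that \eqref{eq:nd} holds with probability greater than $\frac12$. Choose an outcome with both properties and apply Lemma~\ref{lem:economy}.
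\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{(i)} Let $h=\frac12\min\{m,\eps^{-2}\}$ and $q=h/n$. If $m\ge2C_2/\eps$ and $\eps\le1/(2C_2)$, then $C_2/\eps\le h\le n/2$, so Lemma~\ref{lem:list} applies. Consider any family $\mathcal A$ on its list with $\Prb_q(\mathcal A)\ge\rho$.

Each group drawn by agent $i$ has law $\Prb_q(\,\cdot\mid i\in S)$. Since members of $\mathcal A$ have at least $h/2$ agents,
\[
\sum_{i\in N}\Prb_q(\mathcal A\mid i\in S)=\frac1q\sum_{S\in\mathcal A}|S|\,\Prb_q(\{S\})\ge\frac{n\rho}{2}.
\]
So the probability that none of the $nb$ groups belongs to $\mathcal A$ is at most $\exp(-bn\rho/2)$. Take
\[
b=\bigl\lceil2(1+C_3\log h)/\rho\bigr\rceil .
\]
By a union bound over the list, with probability at least $1-\ee^{-n}$ every such $\mathcal A$ contains a drawn group. That group is not discarded, because it has at most $2h$ members. By Lemma~\ref{lem:list}, the retained groups then form a universal $\eps$-covering, and their sizes are at most $2h\le m$. Finally, $b$ does not depend on $n$, and it obeys the stated bound because $\log h\le2\log(1/\eps)$ and $1/(h\eps^2)\le2+2/(m\eps^2)$.

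\medskip
\textbf{(ii) and (iii)} Let $\mathcal K$ be a family in which every coalition has at most $m$ or at least $n-m$ members. By \eqref{eq:split}, $|\sigma_S|^2\le m$ for all $S\in\mathcal K$. Put
\[
B=(8\ell\alpha)^2,\qquad\pi_0=\Bigl(2\sqrt B\,\exp\Bigl(-\frac1{2Bm}\Bigr)\Bigr)^{\ell-1}.
\]
Suppose that $|\mathcal K|\le\nu/(64\pi_0)$. We construct an economy as in Lemma~\ref{lem:economy} in which no member of $\mathcal K$ blocks equal division. This proves the lower bound, since
\[
\frac{\nu}{64\pi_0}\ge c\,n\,\eps^{-(\ell-1)}\exp\Bigl(\frac{c}{m\eps^2}\Bigr).
\]

\smallskip\noindent\emph{Step 1: Choosing the vectors $\zeta^j$.}
Draw $\zeta^1,\dots,\zeta^{\ell-1}$ independently and uniformly from $\{-1,1\}^\nu$. Call $S\in\mathcal K$ \emph{exposed} if $X_j:=\zeta^j\cdot\sigma_S\ge1$ for all $j<\ell$. For an exposed $S$, set
\[
\lambda_S=\frac{\sum_{j<\ell}X_j}{2\ell\alpha\,|\sigma_S|}
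\]
and give $S$ the weight $\exp(-\lambda_S^2/16)$. Give all other coalitions weight zero.

Fix $S\in\mathcal K$ and let $s=|\sigma_S|^2$. If $s=0$, then $S$ is never exposed. If $s\ge1$ and $S$ is exposed, then $\lambda_S^2/16\ge\sum_jX_j^2/(Bs)$. The $X_j$ are independent, so by F1 the expected weight of $S$ is at most the $(\ell-1)$th power of
\[
\frac1{\sqrt s}\sum_{k\ge1}\ee^{-k^2/(Bs)}
\le\frac{\ee^{-1/(2Bs)}}{\sqrt s}\int_0^\infty\ee^{-z^2/(2Bs)}\,dz
\le2\sqrt B\,\ee^{-1/(2Bm)}.
\]
Here we used $k^2\ge(1+k^2)/2$ and $s\le m$. The expected total weight is therefore at most $|\mathcal K|\pi_0\le\nu/64$. By Markov's inequality and F2, for $n\ge C$ we can fix the $\zeta^j$ so that the total weight is at most $\nu/32$ and their Gram matrix has all eigenvalues at least $\nu/2$.

\smallskip\noindent\emph{Step 2: Choosing the vector $t$.}
Apply the partial coloring lemma to the vectors $\sigma_S$ of the exposed coalitions, with thresholds $\lambda_S$, and to the vectors $\zeta^j$, with threshold $0$. Its hypothesis holds because $\nu/32+(\ell-1)\le\nu/16$ for $n\ge C$. We obtain $t\in[-1,1]^\nu$ that is orthogonal to every $\zeta^j$ and has $|t|^2\ge\nu/8$. Thus \eqref{eq:nd} holds. Moreover, for every exposed $S$,
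\[
\ell\alpha\,|t\cdot\sigma_S|\le\frac12\sum_{j<\ell}X_j<\sum_{j<\ell}X_j .
\]
Exposed coalitions therefore violate the second condition in \eqref{eq:nec}, and the other members of $\mathcal K$ violate the first. In the economy of Lemma~\ref{lem:economy}, equal division has gap greater than $\eps$ and no member of $\mathcal K$ blocks it.

\smallskip\noindent\emph{Step 3: Very small $m$.}
Take any vectors satisfying \eqref{eq:nd}, which exist by F2. Condition \eqref{eq:nec} implies $1\le\ell\alpha\,(t\cdot\sigma_S)\le\ell\alpha|\sigma_S|^2$. If $m<1/(\ell\alpha)=1/(100\ell^4\eps)$, then by \eqref{eq:split} no coalition with at most $m$ or at least $n-m$ members blocks equal division. So no covering exists.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We use Theorem~\ref{th:main} with $m=n$, and in this proof $c$ and $C$ are its constants. Note that $\beta$ is nonincreasing in $\eps$ and that $\eps^*$ is nonincreasing in $b$. Below, $a$ is a small and $A$ a large constant depending only on $\ell$.

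\textbf{(i)} At $\eps=a\,b^{-1/(\ell-1)}$, the lower bound gives $\beta\ge c\,a^{-(\ell-1)}b>b$. At $\eps=A(\log b/b)^{1/(\ell-1)}$ with $b$ large, we have $\eps\le c$ and $\log(1/\eps)\le\log b$. For all large $n$, the upper bound then gives $\beta\le2CA^{-(\ell-1)}b\le b$. These two estimates and monotonicity in $b$ yield the statement about $b_n$.

\textbf{(ii)} Let $n$ be large. At $\eps=a(n\log b)^{-1/2}$ with $a^2\le c$, the lower bound gives $\beta\ge c\,\eps^{-(\ell-1)}b>b$. Now take $\eps=A(n\log b)^{-1/2}$ with $A\ge\max\{1,C\}$ and $A^2\ge2\ell C$. Since $\log b\le n$, we have $\eps\ge A/n$, so the upper bound applies and gives
\[
\beta\le C\,n^{\ell-1}(\log n)\,b^{1/(2\ell)}.
\]
This is at most $b$ for large $n$, because $b^{1-1/(2\ell)}\ge n^{\ell-1/2}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Anderson(1978)]{a78} Anderson, R. M. (1978). An elementary core equivalence theorem. \emph{Econometrica} 46, 1483--1487.

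\bibitem[Balcan et al.(2015)]{bpz15} Balcan, M.-F., A. D. Procaccia and Y. Zick (2015). Learning cooperative games. \emph{Proceedings of IJCAI 2015}.

\bibitem[Barman and Echenique(2023)]{be23} Barman, S. and F. Echenique (2023). The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. \emph{Mathematics of Operations Research} 48. arXiv:1905.05165.

\bibitem[Beck(1983)]{b83} Beck, J. (1983). On a geometric problem of Erd\H{o}s, S\'ark\"ozy, and Szemer\'edi concerning vector sums. \emph{European Journal of Combinatorics} 4, 1--10.

\bibitem[Cohn and Elkies(2003)]{ce03} Cohn, H. and N. Elkies (2003). New upper bounds on sphere packings I. \emph{Annals of Mathematics} 157, 689--714.

\bibitem[Debreu and Scarf(1963)]{ds63} Debreu, G. and H. Scarf (1963). A limit theorem on the core of an economy. \emph{International Economic Review} 4, 235--246.

\bibitem[Greenberg et al.(2007)]{gwy07} Greenberg, J., S. Weber and A. Yamazaki (2007). On blocking coalitions: Linking Mas-Colell with Grodal--Schmeidler--Vind. \emph{Journal of Mathematical Economics} 43, 615--628.

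\bibitem[Grodal(1972)]{g72} Grodal, B. (1972). A second remark on the core of an atomless economy. \emph{Econometrica} 40, 581--583.

\bibitem[Haussler and Welzl(1987)]{hw87} Haussler, D. and E. Welzl (1987). $\eps$-nets and simplex range queries. \emph{Discrete and Computational Geometry} 2, 127--151.

\bibitem[Hayek(1937)]{h37} Hayek, F. A. (1937). Economics and knowledge. \emph{Economica} 4, 33--54.

\bibitem[Hayek(1945)]{h45} Hayek, F. A. (1945). The use of knowledge in society. \emph{American Economic Review} 35, 519--530.

\bibitem[He et al.(2024)]{hjns24} He, X., T. Ju\v{s}kevi\v{c}ius, B. Narayanan and S. Spiro (2024). On the reverse Littlewood--Offord problem of Erd\H{o}s. arXiv:2408.11034.

\bibitem[Kirman et al.(1986)]{kow86} Kirman, A., C. Oddou and S. Weber (1986). Stochastic communication and coalition formation. \emph{Econometrica} 54, 129--138.

\bibitem[Liu(2018)]{liu} Liu, S. (2018). How much must individuals know? Local knowledge and the scale of markets. arXiv:1802.04595, revised version.

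\bibitem[Lovett and Meka(2015)]{lm15} Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing} 44, 1573--1582. arXiv:1203.5747.

\bibitem[Mas-Colell(1978)]{mc78} Mas-Colell, A. (1978). A note on the core equivalence theorem: How many blocking coalitions are there? \emph{Journal of Mathematical Economics} 5, 207--215.

\bibitem[Mas-Colell(1979)]{mc79} Mas-Colell, A. (1979). A refinement of the core equivalence theorem. \emph{Economics Letters} 3, 307--310.

\bibitem[Schmeidler(1972)]{sch72} Schmeidler, D. (1972). A remark on the core of an atomless economy. \emph{Econometrica} 40, 579--580.

\bibitem[Shapley(1975)]{s75} Shapley, L. S. (1975). An example of a slow-converging core. \emph{International Economic Review} 16, 345--351.

\bibitem[Spencer(1985)]{sp85} Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the American Mathematical Society} 289, 679--706.

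\bibitem[Starr(1969)]{st69} Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 25--38.

\bibitem[Vind(1972)]{v72} Vind, K. (1972). A third remark on the core of an atomless economy. \emph{Econometrica} 40, 585--586.

\end{thebibliography}

\end{document}
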